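\documentclass[journal,10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Exploiting Path Loss Structure in Social Group Utility Maximization: Mixing Time Bounds for Euclidean Networks at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Gong, Yang and Zhang proposed a distributed spectrum access algorithm for social group utility maximization (SGUM). For a general inverse temperature $\theta$, their bound on its mixing time is exponential in the number $N$ of users. We improve this bound for users in Euclidean space with path loss factor $\alpha\ge1$, keeping their assumptions of equal powers and symmetric ties. Let $\beta$ be $\theta$ times the interference power at the minimum user distance, and let $-b$ be the least eigenvalue of a matrix that combines the physical and social graphs. In the plane, for every $\theta$, the mixing time is at most $\exp(O(\beta\psi(b)\sqrt N+\ln^2N))$ times a polynomial in the remaining parameters. Here $\psi(b)$ equals $(1+b)^{(3-\alpha)/2}$, $\ln(2+b)$ or $1$ according as $\alpha<3$, $\alpha=3$ or $\alpha>3$. If all users interfere and ties come from communities or feature similarity, then $b\le2$. For such a network on a grid in free space, the exponent drops to order $\beta\sqrt N$ from the order $\beta N$ given by the cutwidth method. For $\alpha>1$ and $\beta$ at least a large multiple of $\ln N$, we show that the planar exponent is optimal in the worst case up to a constant factor, under every bound on $b$ between $2$ and $N$. We also treat networks on a line and in space. Finally, for planar networks with $\alpha>2$ and bounded $b$, noise and list sizes, we show that any fixed loss of potential per user is reached in time independent of $N$.
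\end{abstract}

\section{Introduction}

Wireless users who share a spectrum band are linked in two ways: their signals interfere, and they may care about one another's welfare. The social group utility maximization (SGUM) framework of Chen, Gong, Yang and Zhang \cite{CGYZ} models both links. Its central application is database assisted spectrum access, where the SGUM game has a potential $\Phi$ and a randomized distributed algorithm converges to the distribution proportional to $e^{\theta\Phi}$. Good performance requires a large $\theta$. It is therefore important to know how long the algorithm takes when $\theta$ is not small.

For general $\theta$, the mixing time bound of \cite[Theorem 3]{CGYZ} contains the factor
\begin{equation}\label{eq:old}
M_{\max}^{2N+3}\exp\big(4\theta(\Phi_{\max}-\Phi_{\min})\big),
\end{equation}
where $M_{\max}$ is the largest number of channels available to a user. The cutwidth method \cite{BKMP,AFPPP} reduces the exponent to the order of $\theta$ times the interference crossing a cut of the network. On a planar grid this has the order of the cut's length, $\sqrt N$, provided that the path loss factor $\alpha$ exceeds $3$. For $\alpha<3$ distant pairs dominate the cut, and in free space ($\alpha=2$) the bound is again exponential in $N$.

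In this paper we show that distant interference largely cancels. For planar networks with any $\alpha\ge1$, we bound the logarithm of the mixing time by order $\beta\psi(b)\sqrt N$, apart from logarithmic terms. Here $\beta$ is $\theta$ measured in units of the interference at the minimum distance, and $\psi(b)$ is an explicit function of one eigenvalue of the physical and social graphs. The bound holds for every $\theta$ and for arbitrary vacant channel sets and noise levels. Table \ref{tab} compares it with the earlier bounds.

\begin{table}[h]
\centering
\caption{Order of the coefficient of $\beta$ in the exponent, for a square grid with complete interference graph, common channels, equal noise and bounded $b$}\label{tab}
\begin{tabular}{l|cccc}
 & $\alpha=2$ & $2<\alpha<3$ & $\alpha=3$ & $\alpha>3$\\\hline
Chen \emph{et al.} \cite{CGYZ} & $N\ln N$ & $N$ & $N$ & $N$\\
Cutwidth method \cite{BKMP,AFPPP} & $N$ & $N^{2-\alpha/2}$ & $\sqrt N\ln N$ & $\sqrt N$\\
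Theorem \ref{thm:upper} & $\sqrt N$ & $\sqrt N$ & $\sqrt N$ & $\sqrt N$
\end{tabular}
\end{table}

We then construct two-channel networks that attain the exponent up to a constant factor, when $\alpha>1$ and $\beta$ is at least a large multiple of $\ln N$. In that range this determines how much the social structure can slow the algorithm. We also prove a finite-time performance bound, which shows that the algorithm can perform well long before it mixes.

Section \ref{sec:related} reviews earlier work and Section \ref{sec:model} recalls the model. Sections \ref{sec:time} and \ref{sec:perf} state the results on convergence time and on performance. Section \ref{sec:disc} discusses their limits and Section \ref{sec:concl} concludes. All proofs are in the appendices.

\section{Related Work}\label{sec:related}

The stationary distribution of the algorithm is an antiferromagnetic Potts model with lists and external fields, and much recent work concerns rapid mixing for such models. Guo, Spielman and Zhang \cite{GSZ} obtain a spectral gap for Ising models from a one-sided eigenvalue condition, and they also treat Potts models. Chen and Wang \cite{CW} and Schiller \cite{Sch} use the least eigenvalue of the interaction graph for the Potts antiferromagnet. These criteria give much faster mixing than ours where they apply. They restrict the temperature, and they cannot apply to the slowly mixing networks of Theorem \ref{thm:lower}.

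The closest results are those valid at all temperatures. For finite-range lattice systems the logarithm of the relaxation time is at most of surface order \cite{Mar}, and the low-temperature Ising model attains this order \cite{Tho}. Berger, Kenyon, Mossel and Peres \cite{BKMP} extended the upper bound to general graphs through the cutwidth, and Auletta \emph{et al.} \cite{AFPPP} applied it to logit dynamics in games. This method charges every interaction across a cut at its full strength. In dimension $D$ it accounts for the surface-order exponent when $\alpha>D+1$. Our contribution is the range $1\le\alpha\le D+1$, where we know of no earlier surface-order bound at all temperatures, together with the dependence on the social graph.

Several ingredients come from earlier work. Exchanging two configurations across a cut underlies the canonical path encodings of \cite{JS,BKMP}. Van Enter \cite{vE} and Biskup, Chayes and Kivelson \cite{BCK} showed that slowly decaying repulsion destroys ferromagnetic order, and the idea of exploiting such repulsion by flipping large regions appears in that equilibrium setting. Lower bounds on the energy of separated charges through positive definite kernels are classical \cite{FR}. The proof of Theorem \ref{thm:perf} follows the free energy method of Holley \cite{Hol}. It uses a block replacement step similar to one of Ascolani, Lavenant and Zanella \cite{ALZ}, and ball overlap kernels as in \cite{Gne}. The main new step is Lemma \ref{lem:rec}, which controls bottlenecks by a \emph{signed average} over many cuts.

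\section{SGUM for Database Assisted Spectrum Access}\label{sec:model}

\subsection{Physical and Social Graph Model}

The users $\mathcal N=\{1,\dots,N\}$, $N\ge2$, occupy distinct points of $\mathbb R^D$ with $D\in\{1,2,3\}$. Their Euclidean distances are $d_{nm}$, and $d_0=\min_{n\ne m}d_{nm}$. All users transmit with power $P$, and the path loss factor is $\alpha\ge1$. The physical graph is undirected, with edge indicators $e^p_{nm}\in\{0,1\}$. It is complete when all interference is counted. The social ties are $w_{nm}=w_{mn}\in[0,1]$, and $W$ is their matrix, with zero diagonal.

We combine the two graphs in a matrix $V$ with zero diagonal, and put
\[
V_{nm}=e^p_{nm}(1+w_{nm})\quad(n\ne m),\qquad b=-\lambda_{\min}(V).
\]
Always $0\le b\le N$, since $V$ has trace zero and $x^TVx\ge-4\|x_+\|_1\|x_-\|_1\ge-N\|x\|_2^2$. For a complete physical graph we have $V=\mathbf 1\mathbf 1^T-I+W$, so $b\le1-\lambda_{\min}(W)$. In this case:
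\begin{itemize}
\item If $w_{nm}$ is the inner product of feature vectors of norm at most one, then $b\le2$. This includes selfish users, uniform altruism and disjoint communities of any sizes.
\item If the ties of each user sum to at most $k$, then $b\le1+k$, wherever the friends are located.
\end{itemize}

\subsection{SGUM Game and Distributed Algorithm}

User $n$ selects a channel $a_n$ from a finite nonempty list $\mathcal M_n$ of vacant channels, and has noise power $\omega^n_{a_n}$ on it. Its individual utility is minus its received interference and noise. Its social group utility adds the utilities of the other users $m$ with weights $w_{nm}$. By \cite[Theorem 1]{CGYZ}, this game has the exact potential
\[
\Phi(\boldsymbol a)=-\sum_{n<m}J_{nm}I_{\{a_n=a_m\}}-\sum_n\omega^n_{a_n},\qquad J_{nm}=PV_{nm}d_{nm}^{-\alpha}.
\]

In the algorithm of \cite{CGYZ}, user $n$ proposes a uniformly random channel of $\mathcal M_n$ at rate $\tau_n>0$. It accepts the resulting profile $\boldsymbol a'$ with probability $\min\{1,e^{\theta(\Phi(\boldsymbol a')-\Phi(\boldsymbol a))}\}$, which it can compute from its social group utility. The chain $\boldsymbol a(t)$ is reversible with respect to $\pi\propto e^{\theta\Phi}$. For $\epsilon\in(0,1)$, the mixing time $T_\epsilon$ is the first time at which its law is within total variation distance $\epsilon$ of $\pi$ from every initial profile.

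Write $M_{\max}=\max_n|\mathcal M_n|$ and $\tau_{\min}=\min_n\tau_n$. Let $\Delta$ be the largest change of $\Phi$ caused by a move of one user, and set
\[
P_0=Pd_0^{-\alpha},\qquad \beta=\theta P_0,\qquad \ell=1+\ln M_{\max}+\theta\Delta,
\]
\[
\psi(b)=\begin{cases}(1+b)^{(D+1-\alpha)/D},&\alpha<D+1,\\ \ln(2+b),&\alpha=D+1,\\ 1,&\alpha>D+1.\end{cases}
\]
If the noise powers are $O(P_0)$, then $\Delta/P_0$ is $O(1)$ for $\alpha>D$, is $O(\ln N)$ for $\alpha=D$, and is always $O(N)$. The letters $C$ and $c$ denote positive constants that depend only on $\alpha$ and may change from line to line.

\section{Convergence Time Analysis}\label{sec:time}

\subsection{Analysis Principles}

We first outline the argument. Take two channel profiles, and let them exchange channels on one side of a hyperplane. The resulting loss of total potential is a signed sum over the separated pairs of users. A random hyperplane separates $n$ and $m$ with probability proportional to $d_{nm}$, so the average loss is governed by the kernel $d_{nm}^{1-\alpha}$. For $\alpha\ge1$ this kernel is positive semidefinite after a bounded correction of its diagonal. Hence the average loss is small.

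A small average could hide large losses on balanced cuts, offset by gains on unbalanced ones. Suppose, however, that one profile is drawn from a bottleneck of the chain. By induction it is nearly in equilibrium on the smaller side of every hyperplane, so no cut offers a substantial expected gain. Some balanced cut must then have a small loss, and that cut provides a way out of the bottleneck.

\subsection{Upper Bound on the Mixing Time}

\begin{thm}\label{thm:upper}
In the model of Section \ref{sec:model}, let $\alpha\ge1$ and $\theta>0$. If $D\in\{2,3\}$, then
\[
T_\epsilon\le\frac{M_{\max}^4\,\ell^3\ln(e/\epsilon)}{\tau_{\min}}\,
\exp\Big(C\big[\beta\psi(b)N^{1-1/D}+\ln^2N\big]\Big).
\]
If $D=1$ and the users lie in an interval of length $Ld_0$, the same bound holds with the exponential replaced by $(2L)^{C(1+\beta\psi(b))}$.
\end{thm}

Appendices \ref{app:rec} and \ref{app:upper} contain the proof. In contrast to \eqref{eq:old}, the list sizes and noise levels enter only polynomially. For bounded $b$, the exponent has surface order even when $\alpha\le D$, although the interference at a single user can then grow without bound. On a line, for any fixed $\beta$ and $b$, the mixing time is polynomial in $L$, $\ell$ and $M_{\max}$. For equally spaced users who all interfere, the cutwidth method gives this only for $\alpha\ge2$.

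\subsection{Impact of the Social Tie Structure}

For $\alpha<D+1$, the exponent in Theorem \ref{thm:upper} grows from order $\beta N^{1-1/D}$ to order $\beta N^{2-\alpha/D}$ as $b$ grows from $1$ to $N$. The next result shows that in the plane social ties can cause this entire slowdown.

\begin{thm}\label{thm:lower}
Let $D=2$ and $\alpha>1$. Let $N=2L^2$, where $L\ge2$ is a power of two, and let $2\le B\le N$. There is a network of $N$ users with a complete physical graph, two common channels, equal noise, equal update rates $\tau$ and $b\le B$, such that for all $\beta\ge C\ln N$,
\[
T_{1/4}\ge\tau^{-1}\exp\big(c\,\beta\psi(B)\sqrt N\big).
\]
\end{thm}

Appendix \ref{app:lower} contains the proof. Consider all planar two-channel networks with equal noise, equal rates $\tau$ and $b\le B$. In the parameter range of Theorem \ref{thm:lower}, the two theorems show that the worst value of $\ln(\tau T_{1/4})$ is $\Theta(\beta\psi(B)\sqrt N)$. In free space it is $\Theta(\beta\sqrt{BN})$.

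\section{Performance Analysis}\label{sec:perf}

At stationarity, the expected potential is within $\theta^{-1}\sum_n\ln|\mathcal M_n|$ of its maximum \cite[Theorem 4]{CGYZ}. The same cancellation yields a finite-time version of this guarantee.

\begin{thm}\label{thm:perf}
Let $D\in\{2,3\}$, $\alpha\ge1$, $\theta>0$ and $R\ge1$, and put
\[
t_R=\frac{M_{\max}^4\ell^3}{\tau_{\min}}\exp\Big(C\big[\beta\psi(b)R^{D-1}+\ln^2(2R)\big]\Big).
\]
For every initial profile and every $t\ge0$,
\[
\frac{\Phi_{\max}-\E\,\Phi(\boldsymbol a(t))}{NP_0}\le\frac{\ln M_{\max}+\ell e^{-t/t_R}}{\beta}+\frac{C\psi(b)}{R}.
\]
\end{thm}

Appendix \ref{app:perf} contains the proof. For a target loss $\delta\in(0,1)$, choose $\beta=2(1+\ln M_{\max})/\delta$ and $R$ of order $\psi(b)/\delta$. The right side is then at most $\delta$ for all $t\ge t_R\ln\ell$. Suppose that $D=2$, that $b$ and $M_{\max}$ are bounded, and that the noise is $O(P_0)$. For $\alpha>2$ this time is $\tau_{\min}^{-1}\exp(O(\delta^{-2}))$, independently of $N$. For $\alpha=2$ there is an additional factor polylogarithmic in $N$. The corresponding trade-off in \cite{CGYZ} passes through \eqref{eq:old} and is exponential in $N$.

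\section{Further Discussion}\label{sec:disc}

The parameter $\beta$ is set by the closest pair of users. Our bounds are therefore most useful when $d_0$ is comparable to the typical spacing, and they need not improve \eqref{eq:old} if one pair is exceptionally close. They also do not replace the logarithmic mixing bounds available for very small $\theta$.

Theorem \ref{thm:lower} is proved only in the plane, for $\alpha>1$ and $\beta\ge C\ln N$. We leave open the matching lower bound at fixed $\beta$. We also leave open the range $\alpha<1$, where $d_{nm}^{1-\alpha}$ is no longer a positive definite kernel, and the case of asymmetric ties or unequal powers, where the game need not have a potential.

\section{Conclusion}\label{sec:concl}

We have bounded the mixing time of the SGUM spectrum access algorithm on Euclidean networks for every $\theta$ and every $\alpha\ge1$. At fixed $\beta$, slow decay of interference does not by itself raise the exponent above surface order. The physical and social graphs can raise it only through their combined least eigenvalue. In the plane, for $\alpha>1$ and large $\beta$, the dependence we obtain on this eigenvalue is optimal in the worst case.

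\appendices

\section{A Recursion over Signed Cuts}\label{app:rec}

For a nonempty $U\subseteq\mathcal N$, let $\Omega_U=\prod_{n\in U}\mathcal M_n$. A \emph{subsystem on $U$} is the law $p$ on $\Omega_U$ obtained from $\pi$ by fixing the channels outside $U$. Each of its configurations has probability at least $e^{-|U|\ell}$. For $A\subseteq\Omega_U$ let
\[
\partial_p(A)=\sum\min\{p(x),p(x')\},
\]
where the sum runs over $x\in A$ and $x'\notin A$ that differ at exactly one user. Put $\eta(s)=-s\ln s$. Let $K(U)$ be the least constant such that
\[
\eta(p(A))\le K(U)\,\partial_p(A)
\]
for all subsystems $p$ on $U$ and all $A$. If $|U|=1$ and $s=p(A)$, then $\partial_p(A)\ge\min\{s,1-s\}/M_{\max}$ and $\eta(s)\le\min\{\ell s,1-s\}$. Hence
\begin{equation}\label{eq:base}
K(U)\le M_{\max}\ell\qquad\text{when }|U|=1.
\end{equation}

For $S\subseteq U$ write $S^c=U\setminus S$. Given $x,y\in\Omega_U$, let $(x^S,y^S)$ be the pair obtained by exchanging their coordinates in $S$. Thus $x^S$ agrees with $y$ on $S$ and with $x$ on $S^c$. Let $\delta_n=\mathbf e_{x_n}-\mathbf e_{y_n}$, where the $\mathbf e_a$ are orthonormal vectors indexed by channels, so that $|\delta_n|^2\le2$. The exchange affects the total potential only through the pairs separated by $S$. Therefore
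\begin{equation}\label{eq:swap}
p(x^S)p(y^S)=e^{-G_S(x,y)}p(x)p(y),\qquad
G_S(x,y)=-\theta\sum_{n\in S,\,m\in S^c}J_{nm}\ip{\delta_n}{\delta_m}.
\end{equation}
Note that $|G_S|\le g_S:=2\theta\sum_{n\in S,\,m\in S^c}J_{nm}$.

\begin{lem}\label{lem:rec}
Let $(S_i)$ be a finite list of nonempty proper subsets of $U$, with weights $\lambda_i\ge0$. Let $\mathcal B$ be a set of indices with $\sum_{i\in\mathcal B}\lambda_i=1$. Suppose that
\[
\sum_i\lambda_iG_{S_i}(x,y)\le\sigma\qquad\text{for all }x,y\in\Omega_U.
\]
Put $\Lambda=\sum_i\lambda_i\min\{1,2g_{S_i}\}$. Let $K'$ be the maximum of $K(S_i)$ over all $i$ and of $K(S_i^c)$ over $i\in\mathcal B$. Then
\[
K(U)\le(\Lambda+2)\,e^{5\sigma+11}K'.
\]
\end{lem}

\begin{proof}
Taking $x=y$ shows that $\sigma\ge0$. Fix $p$ and $A$, and let $s=p(A)$. We may assume $0<s\le1/2$, because $\partial_p(A)=\partial_p(A^c)$ and $\eta(s)\le\eta(1-s)$ for $s\ge1/2$. Let $\nu=p(\cdot\mid A)$. Expectations without a subscript refer to independent $x\sim\nu$ and $y\sim p$.

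For $S\subseteq U$ define $u_S(x)=p(A\mid x_{S^c})$ and $h_S=-\E\ln u_S(x)$. Apply the definition of $K(S)$ for each value of $x_{S^c}$ and average. This gives
\[
s\,h_S=\E_p\,\eta(u_S)\le K(S)\,\partial_p(A).
\]
So $h_S\le h:=K'\partial_p(A)/s$ for every set $S$ in the definition of $K'$.

\emph{Step 1: no listed cut has a large expected gain.} Let $\nu_S=u_Sp/s$. This is the law obtained from $\nu$ by resampling $S$ according to $p$. We have
\[
\KL(\nu\,\|\,\nu_S)=h_S,\qquad \|\nu-\nu_S\|_{TV}=\E[1-u_S]\le h_S.
\]
Conditioning on $x_{S^c}$ and $y_{S^c}$ and using \eqref{eq:swap}, we find $\E_{\nu_S\otimes p}\,e^{-G_S}=1$. Apply the entropy inequality $\E F\le h_S+\ln\E_{\nu_S\otimes p}\,e^F$ to $F=-G_S$ and to $F=\max\{-G_S,0\}$. It yields
\begin{equation}\label{eq:neg}
\E G_S\ge-h_S,\qquad \E\max\{-G_S,0\}\le h_S+\ln2.
\end{equation}
Jensen's inequality gives $\E_{\nu_S\otimes p}G_S\ge0$, so the total variation bound also yields $\E G_S\ge-2g_Sh_S$. It follows that $\sum_{i\notin\mathcal B}\lambda_i\E G_{S_i}\ge-\Lambda h$. By the hypothesis, some $S=S_i$ with $i\in\mathcal B$ satisfies
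\begin{equation}\label{eq:good}
\E G_S\le\sigma+\Lambda h.
\end{equation}
Fix this $S$. Both $h_S$ and $h_{S^c}$ are at most $h$.

\emph{Step 2: a bound on $\ln(1/s)$.} We have $u_S(x)=u_S(x^S)$ and $u_{S^c}(x)=u_{S^c}(y^S)$. The exchange is a bijection on pairs, and $\E_pu_S=\E_pu_{S^c}=s$. Hence \eqref{eq:swap} gives
\[
\E\Big[\frac{e^{-G_S}u_S(x)u_{S^c}(x)}{s}\Big]\le\frac1{s^2}\sum_{x',y'}p(x')p(y')u_S(x')u_{S^c}(y')=1.
\]
By Jensen's inequality and \eqref{eq:good},
\begin{equation}\label{eq:def}
\ln(1/s)\le h_S+h_{S^c}+\E G_S\le\sigma+(\Lambda+2)h.
\end{equation}

\emph{Step 3: a lower bound on $h$.} Suppose that $(\Lambda+1)h\le1$. By \eqref{eq:neg} and \eqref{eq:good}, $\E\max\{G_S,0\}\le\sigma+2$. Put $\gamma=4(\sigma+2)$. Then $G_S>\gamma$ with probability at most $1/4$, while $y\notin A$ with probability at least $1/2$. Writing $\mu(x,y)=\min\{p(x)p(y),\,p(x^S)p(y^S)\}$, we obtain
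\begin{equation}\label{eq:flux}
\sum_{x\in A,\,y\notin A}\mu(x,y)\ge e^{-\gamma}s/4.
\end{equation}

First consider the pairs with $x\in A$ and $x^S\notin A$. Fix $x_{S^c}$ and $y_{S^c}$, and sum over the other coordinates. The first entries of the minimum sum to at most $p(x_{S^c})p(y_{S^c})u_S(x)$. The second entries sum to at most $p(x_{S^c})p(y_{S^c})(1-u_S(x))$. Since $\min\{u,1-u\}\le2\eta(u)$, these pairs contribute at most $2sh_S$.

The remaining pairs in \eqref{eq:flux} have $x^S\in A$ and $y\notin A$, and $x^S$ agrees with $y$ on $S$. Fix $x_S$ and $y_S$. The two sums are now at most $p(x_S)p(y_S)(1-u_{S^c}(y))$ and $p(x_S)p(y_S)u_{S^c}(y)$. These pairs therefore contribute at most $2sh_{S^c}$. We conclude that $h\ge e^{-\gamma}/16$.

Thus, whether or not $(\Lambda+1)h\le1$, we have $1\le(\Lambda+2)e^{4\sigma+11}h$. Substituting in \eqref{eq:def},
\[
\ln(1/s)\le(\Lambda+2)\big(\sigma e^{4\sigma+11}+1\big)h\le(\Lambda+2)e^{5\sigma+11}h.
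\]
Multiplying by $s$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

From now on lengths are measured in units of $d_0$. Thus $d_{nm}\ge1$ and $\theta J_{nm}=\beta V_{nm}d_{nm}^{-\alpha}$. By comparing volumes, a set of diameter at most $r$, where $r\ge1$, contains at most $(3r)^D$ users.

\begin{lem}\label{lem:psd}
Let $V$ be symmetric, with zero diagonal, entries in $[0,2]$ and $V\succeq-bI$. For $\alpha\ge1$, the matrix $Q$ with zero diagonal and $Q_{nm}=V_{nm}d_{nm}^{1-\alpha}$ satisfies $Q\succeq-C\psi(b)I$.
\end{lem}

\begin{proof}
If $\alpha=1$, then $Q=V$ and $\psi(b)=1+b$. If $\alpha>1$, then
\[
Q=\frac{2}{\Gamma((\alpha-1)/2)}\int_0^\infty r^{-\alpha}Q_r\,dr,\qquad (Q_r)_{nm}=V_{nm}e^{-d_{nm}^2/r^2}.
\]
The matrix $Q_r+bI$ is the entrywise product of $V+bI$ and a Gaussian kernel matrix. So $Q_r\succeq-bI$ by the Schur product theorem. The packing bound shows that the row sums of $Q_r$ are at most $Cr^D$ for $r\ge1$. For $r\le1$ they are at most $Ce^{-1/(2r^2)}$, because $d_{nm}^2/r^2\ge1/(2r^2)+d_{nm}^2/2$. Hence
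\[
-\lambda_{\min}(Q)\le C+C\int_1^\infty r^{-\alpha}\min\{r^D,1+b\}\,dr.
\]
Splitting the integral at $r=(1+b)^{1/D}$ gives the claim.
\end{proof}

We apply the lemma to each coordinate of the vectors $\delta_n$. For any set $U$ of $k$ users and any $x,y\in\Omega_U$, it gives
\begin{equation}\label{eq:stab}
-\theta\sum_{n<m\text{ in }U}J_{nm}d_{nm}\ip{\delta_n}{\delta_m}\le C\beta\psi(b)k.
\end{equation}

Measure the hyperplanes $\{z:\ip vz=a\}$ by taking $v$ uniform on the unit sphere and $a$ according to Lebesgue measure. Those separating users $n$ and $m$ have measure $c_Dd_{nm}$, where $c_D=\E|v_1|$. This is the Cauchy--Crofton formula. Hyperplanes through a user form a null set and are ignored. Call a hyperplane \emph{balanced} for $U$ if each side contains at least $|U|/(4D)$ users of $U$.

\begin{lem}\label{lem:bal}
If $|U|=k\ge2$, the balanced hyperplanes have measure $m_U\ge(k/2)^{1/D}/(3D)$.
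\end{lem}

\begin{proof}
Let $j=\lceil k/(4D)\rceil\le k/2$. Let $I(v)$ be the closed interval between the $j$th smallest and the $j$th largest projection of $U$ on $v$. Every offset in its interior gives a balanced hyperplane. At most $2(j-1)<k/(2D)$ users project outside it. So for any orthonormal basis $v^{(1)},\dots,v^{(D)}$, the box determined by the intervals $I(v^{(i)})$ contains more than $k/2$ users, and hence at least two. By the packing bound, its diameter is at least $(k/2)^{1/D}/3$. The diameter is at most $\sum_i|I(v^{(i)})|$. Averaging over a uniformly random basis proves the lemma.
\end{proof}

\emph{The case $D\ge2$.} Let $|U|=k\ge2$. To each hyperplane that splits $U$, assign the side with fewer users, breaking ties by a fixed rule. Give each resulting set the measure of its hyperplanes divided by $m_U$. Let $\mathcal B$ index the sets arising from balanced hyperplanes, so that its weight is one.

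A pair $n,m$ is separated with total weight $c_Dd_{nm}/m_U$. By \eqref{eq:stab} and Lemma \ref{lem:bal}, Lemma \ref{lem:rec} applies with
\[
\sigma=C\beta\psi(b)k^{1-1/D},\qquad
\Lambda\le\frac{4c_D}{m_U}\sum_{n<m\text{ in }U}\theta J_{nm}d_{nm}\le C\beta k^2.
\]
Every set in the definition of $K'$ has at most $(1-\frac1{4D})k$ users. Since $\ln(\Lambda+2)\le C\ln k+\beta$, one step of the recursion costs a factor $\exp(C[\beta\psi(b)k^{1-1/D}+\ln k])$. The sizes decrease geometrically, so \eqref{eq:base} gives
\begin{equation}\label{eq:K}
K(U)\le M_{\max}\ell\,\exp\Big(C\big[\beta\psi(b)k^{1-1/D}+\ln^2k\big]\Big).
\end{equation}

\emph{The case $D=1$.} Let $U$ span an interval of length $L_U\ge1$, so that $|U|\le2L_U$. Weight the cut points of this interval by $3/L_U$ times Lebesgue measure. Assign to each cut point the users in the shorter of the two subintervals. Let $\mathcal B$ correspond to the middle third, listing a set twice if necessary. Then $\Lambda\le3$, and \eqref{eq:stab} allows $\sigma=C\beta\psi(b)$. Every set in the definition of $K'$ spans at most $2L_U/3$. Only single users remain after at most $1+\log_{3/2}L$ steps, so
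\begin{equation}\label{eq:K1}
K(\mathcal N)\le M_{\max}\ell\,(2L)^{C(1+\beta\psi(b))}.
\end{equation}

\emph{From $K$ to the mixing time.} We use two standard facts about finite irreducible reversible chains \cite[Chapters 13 and 20]{LP}. A discrete-time chain with conductance $\chi$ has spectral gap at least $\chi^2/2$. A continuous-time chain satisfies $T_\epsilon\le\mathrm{gap}^{-1}\ln(1/(\epsilon\pi_{\min}))$.

Let $p$ be a subsystem on a set $U$ of $k$ users, with more than one configuration. Consider the discrete-time chain that moves from $x$ to each neighbor $x'$ with probability $\min\{1,p(x')/p(x)\}/(kM_{\max})$. Its conductance is at least $\ln2/(kM_{\max}K(U))$. The rates of the algorithm restricted to $U$ are at least $k\tau_{\min}$ times these probabilities. Comparing Dirichlet forms, its gap satisfies
\begin{equation}\label{eq:gap}
\mathrm{gap}\ge\frac{\tau_{\min}}{5kM_{\max}^2K(U)^2}.
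\end{equation}
Now take $U=\mathcal N$, use $\ln(1/\pi_{\min})\le N\ell$, and substitute \eqref{eq:K} or \eqref{eq:K1}. The remaining factor $5N^2$ is absorbed by increasing $C$. This proves Theorem \ref{thm:upper}.\hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\emph{Construction.} Put $r=\sqrt{B/2}\in[1,L]$. Let $\kappa\ge2$ be a large constant, chosen below in terms of $\alpha$. For each cell $i\in\{1,\dots,L\}^2$, place two users $i^\pm$ at $\kappa i\pm\mathbf v/2$, where $\mathbf v=(1,0)$. Then $d_0=1$. For $i\ne j$, give $i^+$ and $j^-$ the tie
\[
\varphi_{ij}=\tfrac1{10}e^{-|i-j|^2/r^2},
\]
and set all other ties to zero. The ties of each user sum to at most $(1+\sqrt\pi\,r)^2/10\le r^2$. Hence $b\le1+r^2\le B$.

Encode the two channels by $q_n=\pm1$. Then $\pi\propto e^{-\beta H/2}$, where $H=\sum_{n<m}V_{nm}d_{nm}^{-\alpha}q_nq_m+\text{const}$. Write $q_{i^\pm}=\zeta_i\pm m_i$. Exactly one of $\zeta_i,m_i$ is nonzero, and it equals $\pm1$. Choose the constant so that $H=0$ when $m\equiv1$. Put $\rho_{ij}=1-m_im_j\ge0$. Below, $\sum_{i<j}$ runs over unordered pairs of distinct cells.

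\emph{An energy bound.} For a pair of cells let
\[
f_0=|\kappa(i-j)|^{-\alpha},\quad f_\pm=|\kappa(i-j)\pm\mathbf v|^{-\alpha},\quad f_1=f_+-f_-,\quad f_2=f_++f_--2f_0.
\]
Taylor's theorem gives $|f_1|\le C|\kappa(i-j)|^{-\alpha-1}$ and $|f_2|\le C|\kappa(i-j)|^{-\alpha-2}$, with $C$ independent of $\kappa$. Expanding the four interactions between each two cells gives
\begin{align*}
H={}&2\|\zeta\|^2+\sum_{i<j}(4+2\varphi_{ij})f_0\,\zeta_i\zeta_j
+\sum_{i<j}(1+\varphi_{ij})\big[f_2\,\zeta_i\zeta_j+f_1(m_i\zeta_j-\zeta_im_j)\big]\\
&+\sum_{i<j}2\varphi_{ij}f_0\,\rho_{ij}+\sum_{i<j}(1+\varphi_{ij})f_2\,\rho_{ij}.
\end{align*}

The matrix with zero diagonal and entries $1+\varphi_{ij}/2$ has least eigenvalue at least $-2$. Lemma \ref{lem:psd}, with $\alpha+1$ in place of $\alpha$, shows that the first sum is at least $-C\kappa^{-\alpha}\|\zeta\|^2$. Since $\alpha>1$, the series $\sum_{z\in\mathbb Z^2\setminus\{0\}}|z|^{-\alpha-1}$ converges. So the second sum is at least $-C\kappa^{-\alpha-1}\|\zeta\|^2$.

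Let $Y$ be the sum of $\rho_{ij}$ over nearest-neighbor cells. The third sum is at least $\kappa^{-\alpha}Y/(5e)$. The numbers $\rho_{ij}$ satisfy the triangle inequality. Joining $i$ to $i+z$ by a horizontal and then a vertical path therefore gives $\sum_i\rho_{i,i+z}\le\|z\|_1Y$. So the fourth sum has absolute value at most $C\kappa^{-\alpha-2}Y$.

Fix $\kappa$ so large that the first two sums are absorbed by $2\|\zeta\|^2$, and the fourth by half of the third. Then every profile satisfies
\begin{equation}\label{eq:H}
H\ge\kappa^{-\alpha}\sum_{i<j}\varphi_{ij}|i-j|^{-\alpha}\rho_{ij}\ge cY.
\end{equation}

\emph{The barrier.} Let $\mathcal Z$ be the set of profiles with $\sum_im_i=0$, and take a profile in $\mathcal Z$. Let $k\le\max\{1,r/2\}$ be a power of two. Divide the cells into $k\times k$ blocks, with $n=L/k\ge2$ blocks per side. Let $m_X$ be the average of $m$ over block $X$, and let $F$ be the sum of $1-m_Xm_{X'}$ over adjacent blocks.

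We have $1-m_Xm_{X'}\ge1-|m_X|$, which gives $\sum_X(1-|m_X|)\le2F$. We also have $1-m_Xm_{X'}\ge|m_X-m_{X'}|$. Join each ordered pair of blocks by a horizontal and then a vertical path. Each adjacency is used at most $n^3$ times. Since $\sum_Xm_X=0$,
\[
\sum_X|m_X|\le n^{-2}\sum_{X,X'}|m_X-m_{X'}|\le nF.
\]
Adding the two bounds gives $n^2\le(n+2)F$, so $F\ge n/2$. Consequently
\[
\sum_{i<j,\ |i-j|\le3k}\rho_{ij}\ge k^4F\ge k^3L/2.
\]
Summing over the admissible $k$, we have $\varphi_{ij}|i-j|^{-\alpha}\ge c\sum_kk^{-\alpha}I_{\{|i-j|\le3k\}}$. With \eqref{eq:H}, this yields
\begin{equation}\label{eq:bar}
H\ge cL\sum_kk^{3-\alpha}\ge cL\psi(B)\qquad\text{on }\mathcal Z.
\end{equation}

\emph{Slow mixing.} Each cell has four states, and $\rho_{ij}\ge1$ when two cells are in different states. Keep in $Y$ only the edges of a spanning tree of the grid. By \eqref{eq:H}, for $\beta\ge C\ln N$,
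\[
\sum_qe^{-\beta H/4}\le4(1+3e^{-c\beta})^{L^2}\le20.
\]
The normalizing sum $\sum_qe^{-\beta H/2}$ is at least one. So \eqref{eq:bar} gives $\pi(\mathcal Z)\le20e^{-c\beta L\psi(B)}$, which is at most $1/2$ for large $C$.

Let $A=\{\sum_im_i>0\}$. Symmetry between the channels gives $1/4\le\pi(A)\le1/2$. A move changes $\sum_im_i$ by exactly one, so the chain leaves $A$ only through $\mathcal Z$. The stationary rate of such exits is at most $N\tau\pi(\mathcal Z)$, by reversibility. Started from $\pi(\cdot\mid A)$, the chain therefore leaves $A$ by time $t$ with probability at most $4tN\tau\pi(\mathcal Z)$. At $t=T_{1/4}$ this probability is at least $1/4$. Hence $T_{1/4}\ge e^{c\beta L\psi(B)}/(320N\tau)$. The factor $320N$ is absorbed because $\beta\ge C\ln N$.\hfill$\square$

\section{Proof of Theorem \ref{thm:perf}}\label{app:perf}

\emph{A fractional partition.} Regard the users as points of $\mathbb R^3$. Two balls of diameter one, with centers at distance $v$, share the fraction $o(v)=(1-v)_+^2(1+v/2)$ of their volume. Being an autocorrelation, $o(|z|)$ is a positive definite function. Direct calculation gives
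\begin{equation}\label{eq:hat}
(1-v)_+^3=\int_0^1o(v/s)\,2s\,ds,\qquad (1-v)_+^2=\tfrac13(1-v)_+^3+\tfrac23o(v).
\end{equation}
In particular, $(1-|z|)_+^2$ is positive definite.

Choose $s\in(0,1)$ with density $2s$. Weight the balls of diameter $sR$ by Lebesgue measure on their centers, divided by their volume. For nonempty $S\subseteq\mathcal N$, let $\lambda_S$ be the weight of the balls whose set of users is $S$. Then $|S|\le(3R)^D$ whenever $\lambda_S>0$, and \eqref{eq:hat} gives
\[
\sum_{S\ni n}\lambda_S=1,\qquad \phi_{nm}:=\sum_{S\ni n,m}\lambda_S=(1-d_{nm}/R)_+^3.
\]
We can write $1-\phi_{nm}=d_{nm}\Xi_{nm}$, where $\Xi_{nm}=\frac3R\int_0^1(1-sd_{nm}/R)_+^2\,ds$. The matrix $\Xi$ is positive semidefinite, with diagonal $3/R$. By Lemma \ref{lem:psd}, its entrywise product with $Q+C\psi(b)I$ is positive semidefinite. So for any two profiles,
\begin{equation}\label{eq:loc}
\theta\sum_{n<m}J_{nm}(1-\phi_{nm})\ip{\delta_n}{\delta_m}\ge-C\beta\psi(b)N/R.
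\end{equation}

\emph{An entropy inequality.} Let $\nu$ be any law on profiles, and take independent $x\sim\nu$ and $y\sim\pi$. Write $\mathsf H$ for Shannon entropy, and put
\[
h_S=\E\,\KL\big(\nu(\cdot\mid x_{S^c})\,\|\,\pi(\cdot\mid x_{S^c})\big).
\]
The profiles $x^S$ and $x$ agree on $S^c$. The chain rule and data processing therefore give
\[
h_S\ge\KL(\nu\|\pi)-\KL(\mathrm{law}(x^S)\|\pi)
=\theta\,\E[\Phi(x^S)-\Phi(x)]+\mathsf H(y_S)-\mathsf H(x_S\mid x_{S^c}).
\]
As in the proof of Shearer's inequality,
\[
\mathsf H(y_S)\ge\sum_{n\in S}\mathsf H(y_n\mid y_1,\dots,y_{n-1}),\qquad
\mathsf H(x_S\mid x_{S^c})\le\sum_{n\in S}\mathsf H(x_n\mid x_1,\dots,x_{n-1}).
\]
Checking each user and each pair separately also gives
\[
\sum_S\lambda_S[\Phi(x^S)-\Phi(x)]=\Phi(y)-\Phi(x)+\sum_{n<m}J_{nm}(1-\phi_{nm})\ip{\delta_n}{\delta_m}.
\]
Finally, $\KL(\nu\|\pi)=\theta\,\E[\Phi(y)-\Phi(x)]+\mathsf H(y)-\mathsf H(x)$. Summing with the weights $\lambda_S$ and using \eqref{eq:loc}, we obtain
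\begin{equation}\label{eq:dls}
\KL(\nu\|\pi)\le\sum_S\lambda_Sh_S+C\beta\psi(b)N/R.
\end{equation}

\emph{Decay of relative entropy.} A finite irreducible reversible chain with stationary law $p$ and Dirichlet form $\mathcal E$ satisfies, for every positive density $f$,
\[
\KL(fp\,\|\,p)\le\frac{2+\ln(1/p_{\min})}{4\,\mathrm{gap}}\,\mathcal E(f,\ln f);
\]
see \cite[Lemma 2.7 and Corollary A.4]{DS}. Let $\nu_t=f_t\pi$ be the law of $\boldsymbol a(t)$ for $t>0$. Let $\mathcal E_n$ be the part of the Dirichlet form due to the moves of user $n$. Apply the displayed inequality to each subsystem on $S$, using \eqref{eq:K}, \eqref{eq:gap} and $\ln(1/p_{\min})\le|S|\ell$. Averaging gives $h_S\le t_R\sum_{n\in S}\mathcal E_n(f_t,\ln f_t)$ for $\nu=\nu_t$. Each user is covered with total weight one, so \eqref{eq:dls} becomes
\[
\KL(\nu_t\|\pi)\le-t_R\frac{d}{dt}\KL(\nu_t\|\pi)+C\beta\psi(b)N/R.
\]
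Since $\KL(\nu_0\|\pi)\le N\ell$, Gr\"onwall's inequality yields
\[
\KL(\nu_t\|\pi)\le N\ell e^{-t/t_R}+C\beta\psi(b)N/R.
\]
The normalizing constant of $\pi$ is at least $e^{\theta\Phi_{\max}}$. Hence $\KL(\nu_t\|\pi)\ge\theta(\Phi_{\max}-\E\,\Phi(\boldsymbol a(t)))-N\ln M_{\max}$. Combining the two bounds and dividing by $N\beta$ proves the theorem.\hfill$\square$

\end{document}
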